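# A Tight $\exp(H^{2/3})$ Bound for Linearly-Realizable MDPs with Gaussian Features and No Suboptimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the optimal $Q$-function of an MDP with horizon $H$ is linear in $d$ given features. Wang, Wang and Kakade (2021) showed that online reinforcement learning (RL) is then exponentially hard even with a constant suboptimality gap. They also showed that it becomes polynomial if, in addition to the gap, the features are hypercontractive under every policy. Gaussians are their leading example of hypercontractive distributions. What does hypercontractivity achieve once the gap is removed?

We answer this question with matching upper and lower bounds. With hypercontractivity constant $C$ and sufficiently large dimension, the sample complexity is $C^{\Theta(H)}$, up to factors polynomial in $d$. If the features are also Gaussian under one known policy, it drops to $\exp(\Theta(C^{1/3}H^{2/3}))$ for $4\le C\le H$. The exponent $2/3$ holds for every log-concave feature law, up to logarithms of $d$ in the exponent, and no hypercontractive law achieves a smaller one. The lower bounds allow a generative model. The upper bounds are online and do not depend on the number of actions.

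## 1 Introduction

Linear realizability, the assumption that $Q^*$ is a linear function of known features, does not make RL sample-efficient. Weisz et al. (2021) proved a lower bound of $2^{\Omega(\min\{d,H\})}$. Wang, Wang and Kakade (2021), henceforth WWK, showed that in the online setting this bound survives a constant suboptimality gap.

WWK also gave a way around their lower bound. They assumed that under every policy, the fourth moment of each linear function of the features is at most $C$ times its squared second moment. This *hypercontractivity* condition, together with the gap, yields polynomial sample complexity. Their examples of hypercontractive laws are Gaussians, the uniform laws on the cube and the sphere, and strongly log-concave laws.

Their lower bound shows that the gap is insufficient without hypercontractivity. We ask the converse question:

> *How hard is linearly realizable RL with hypercontractive features and no gap? Does it help if the features are actually Gaussian?*

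There is reason to hope for a polynomial bound. Hypercontractivity forces all policies to have comparable feature covariances (Lemma 5), so no direction of feature space is hard to explore. There is also reason to expect a fully exponential bound, since regression errors can still grow by a constant factor at each level. For Gaussian features, the truth lies strictly in between.

| Features | Constant gap | No gap |
|---|---|---|
| Arbitrary | $2^{\Omega(\min\{d,H\})}$ (WWK) | $2^{\Omega(\min\{d,H\})}$ (Weisz et al., 2021) |
| Hypercontractive | Polynomial (WWK) | $C^{\Theta(H)}$ **(this work)** |
| Hypercontractive, and Gaussian under one policy | Polynomial (WWK) | $\exp(\Theta(C^{1/3}H^{2/3}))$ **(this work)** |

*Table 1: Online sample complexity at constant accuracy. The new entries omit factors polynomial in $d$. Theorems 1 and 2 give their parameter ranges.*

**Our contributions.** We prove three results.

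1. *A subexponential algorithm.* With Gaussian features, $\tilde O(d^3/\epsilon^2)\cdot\exp(O(C^{1/3}H^{2/3}))$ episodes suffice to find an $\epsilon$-optimal policy. A similar bound holds for all of WWK's examples and all log-concave laws (Theorem 3 and Corollary 1).
2. *A matching lower bound for every feature law.* Each isotropic hypercontractive law is the feature law of a family of MDPs that needs $2^{\Omega(\min\{d,H^{2/3}\})}$ samples. This holds even if every policy has feature covariance within one percent of the identity. For Gaussians, the dependence on $C$ matches as well (Theorem 1).
3. *A separation between hypercontractivity and its standard examples.* For some hypercontractive laws, $C^{\Omega(H)}$ samples are needed (Theorem 2).

The algorithm rests on the fact that Monte Carlo returns are biased in only one direction. By Sudakov's inequality, few well-separated linear functions of a Gaussian vector can all lie above a given function while staying close to it on average. A short *list* of candidates therefore locates the true parameter at a scale much finer than the bias.

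**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 present the lower and upper bounds. Section 6 discusses consequences and limitations. The longer proofs are in the appendices.

## 2 Related work

**Previous hardness results.** Du et al. (2020) used nearly orthogonal features to prove hardness under approximate realizability. Weisz et al. (2021) obtained hardness under exact realizability, WWK added a constant gap, and Weisz et al. (2022) reduced the number of actions to a polynomial. None of these results controls the feature distribution under all policies.

Our construction borrows from two of these papers. The geometrically shrinking values and the rarely paid final reward come from Weisz et al. (2021). The secret action, and the weights built from shifted inner products, follow that paper and WWK. The new component lets the features carry a random vector of prescribed law without revealing its inner product with the parameter.

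In offline RL, Wang, Foster and Kakade (2021) and Zanette (2021) proved exponential lower bounds despite good feature coverage. There, the learner cannot choose its data adaptively.

**Existing upper bounds.** Polynomial bounds under linear realizability are known with various further assumptions:

- deterministic systems (Wen and Van Roy, 2013);
- low Bellman rank (Jiang et al., 2017);
- a linear $V^*$ (Du et al., 2021);
- a gap, combined with low variance (Du et al., 2019), a generative model (Du et al., 2020), state revisiting (Li et al., 2021), or hypercontractivity (WWK).

With realizability and a generative model alone, Weisz et al. (2021) obtain $\tilde O(H^5d^{H+1}/\epsilon^2)$. Our $C^{O(H)}$ bound is what the usual analysis of error amplification suggests once covariances are comparable (see Wang, Foster and Kakade, 2021). We know of no precedent for the subexponential bound.

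Our algorithm works backward from a fixed roll-in, as in Bagnell et al. (2003). It chooses among candidates by optimism and average Bellman errors, as in Jiang et al. (2017). The idea that distributional assumptions yield short lists of regressors appears in robust statistics (Karmalkar et al., 2019; Raghavendra and Yau, 2020), with outliers in place of one-sided bias.

## 3 Preliminaries

We write $[N]=\{1,\dots,N\}$, $|v|$ for the Euclidean norm, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The symbols $c,c_1,c_2,\dots$ and all implied constants are universal. A bound $2^{\Omega(k)}$ is asserted once $k$ exceeds a universal constant.

### 3.1 Markov decision processes and reinforcement learning

An MDP has a state space, a finite action set, a horizon $H$, an initial distribution, a transition kernel, and reward distributions. A policy $\pi$ maps each level and state to a distribution over actions. It generates a trajectory $s_1,a_1,r_1,\dots,s_H,a_H,r_H$, with expectation $\mathbb E^\pi$ and value functions $V_h^\pi,Q_h^\pi$. The optimal values satisfy
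$$Q_h^*(s,a)=\mathbb E[r_h+V^*_{h+1}(s_{h+1})\mid s_h=s,a_h=a],\qquad V_h^*(s)=\max_aQ^*_h(s,a),$$
with $V^*_{H+1}=0$. A policy is *$\epsilon$-optimal* if $\mathbb E[V_1^*(s_1)-V_1^\pi(s_1)]\le\epsilon$.

Gaussian features are unbounded, so we normalize rewards in mean square:
$$\mathbb E^\pi\Big[\Big(\sum_{h=1}^H|r_h|\Big)^2\Big]\le1\quad\text{for every }\pi.\tag{1}$$

**The online RL setting.** An online learner runs a policy in each episode and observes the trajectory. A learner with a *generative model* may also draw a reward and next state from any level, state and action. Each such draw is one sample, and an episode counts as $H$ samples.

### 3.2 Linear $Q^*$ function approximation

The learner knows a feature map $\phi(s,a)\in\mathbb R^d$.

**Assumption 1 (Realizability).** For each $h$ there is $\theta_h^*$ with $Q_h^*(s,a)=\langle\phi(s,a),\theta^*_h\rangle$ for all $s,a$.

A law $\nu$ on $\mathbb R^d$ with finite second moments is *$C$-hypercontractive* if $\mathbb E_\nu\langle x,\theta\rangle^4\le C(\mathbb E_\nu\langle x,\theta\rangle^2)^2$ for all $\theta$. It is *isotropic* if $\mathbb E_\nu xx^\top=I$. We put $\|\theta\|_\nu^2=\mathbb E_\nu\langle x,\theta\rangle^2$.

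**Assumption 2 (Hypercontractivity; Assumption 4 of WWK).** For every policy and every level $h$, the law of $\phi(s_h,a_h)$ is $C$-hypercontractive.

We fix a known *reference policy* $\pi_0$ and call the law $\nu_h$ of $\phi(s_h,a_h)$ under $\pi_0$ a *reference law*. By *Gaussian features* we mean that every $\nu_h$ is Gaussian, with arbitrary and unknown mean and covariance. Prescribing the same law for all policies would trivialize the problem: $\mathbb E^\pi Q_h^*(s_h,a_h)$ would not depend on $\pi$, and every policy would be optimal.

## 4 Hard Instances with Hypercontractive Features

Let $\epsilon_0=0.002$. A family of MDPs *requires $N$ samples* if every algorithm using fewer samples has probability below $0.1$ of returning an $\epsilon_0$-optimal policy on some member. The algorithm may use a generative model and may know the transitions. All families below satisfy (1) and Assumption 1.

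**Theorem 1.**

*(a) Let $\nu$ be any isotropic $C_0$-hypercontractive law on $\mathbb R^d$, and let $\eta\in(0,1]$. There is a family with all reference laws equal to $\nu$ that satisfies Assumption 2 with $C=(1+\eta)C_0$ and requires*
$$2^{\Omega(\min\{d,\,(\eta H)^{2/3}\})}$$
*samples. Moreover, $(1-\eta)I\preceq\mathbb E^\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\preceq(1+\eta)I$ for all $\pi$ and $h$.*

*(b) Let $4\le C\le H$. There is a family with all reference laws equal to $N(0,I)$ that satisfies Assumption 2 with constant $C$ and requires $2^{\Omega(\min\{d,\,C^{1/3}H^{2/3}\})}$ samples.*

**Theorem 2.** *Let $H\ge2$, $C\ge c_1$ and $d\ge c_1CH^6$. There is a family that satisfies Assumption 2 with constant $C$ and requires $C^{\Omega(H)}$ samples.*

One construction proves both theorems. The state carries a vector $x\sim\nu$, which adds $\langle x,\theta_h^*\rangle$ to the value of every action. Paying this amount as a reward would reveal the parameter. Instead, the parameter shrinks by a factor $\lambda$ at each level, and the lost value becomes the advantage of one secret action among $m$.

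An advantage must be nonnegative whichever action is the secret one, so we add an offset. In general the offset has order $\sqrt{\log m}$, and it perturbs the features by about $(1-\lambda)\sqrt{\log m}$. We can therefore afford $1-\lambda\approx1/\sqrt{\log m}$. The learner must then either guess the secret action or wait for an event of probability about $\exp(-H/\sqrt{\log m})$. These two costs balance at $\log m\approx H^{2/3}$.

### 4.1 Construction of the MDP family

We use the standard supply of nearly orthogonal vectors.

**Lemma 1.** *If $m\le\exp(t^2n/4)$, there are $y_1,\dots,y_m\in\{\pm1\}^n$ with $|\langle y_a,y_b\rangle|\le tn$ for all $a\ne b$.*

*Proof.* Choose the vectors uniformly at random. By Hoeffding's inequality, some pair fails with probability at most $m(m-1)e^{-t^2n/2}<1$. ∎

The construction has the following ingredients:

- an isotropic law $\nu$ on $\mathbb R^d$;
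- numbers $\lambda\in(0,1)$, $\gamma\in(0,\lambda/9]$ and $R>0$;
- unit vectors $v_1,\dots,v_m\in\mathbb R^{d-1}$ with $|\langle v_a,v_b\rangle|\le\gamma$ for $a\neq b$;
- an offset function $\rho(x)\ge0$.

Put $u_b=(1,v_b)$ and
$$f_x(b)=\langle x,u_b\rangle+\rho(x),\quad F_x=\max_{b\in[m]}f_x(b),\quad\beta=\frac{2(1-\lambda)}{\lambda(1-\gamma)},\quad\kappa=\frac{4\gamma}{\lambda(1-\gamma)}\le\frac12.$$
We require, for all $b\in[m]$ and with $x\sim\nu$,
$$f_x(b)\ge R\ \text{ on }\operatorname{supp}\nu,\qquad\|\rho(x)\|_2,\ \|f_x(b)\|_2,\ \|\kappa F_x\|_2\le4R.\tag{2}$$

A state is a pair $(x,w)\in\operatorname{supp}\nu\times\mathbb R^m$. It is either *idle*, meaning $w=0$, or *active*, meaning
$$\beta f_x(b)\le w(b)\le\beta\big(f_x(b)+2\kappa F_x\big)\quad\text{for all }b\in[m].\tag{3}$$
In both cases $0\le w(b)\le2\beta F_x$.

The actions are $0,1,\dots,m$, with the conventions $w(0)=0$ and $v_0=0$. The reference policy always plays $0$. There is one MDP $\mathcal M_{a^*}$ for each $a^*\in[m]$, and only the rewards depend on $a^*$.

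**Features.** Define
$$\phi((x,w),a)=x+w(a)\,(-\gamma,v_a).$$

**Rewards.** Let $\sigma_h=\lambda^h/(100R)$. For $h<H$,
$$r_h=\sigma_h\Big[-(1-\lambda)\rho(x)-2\gamma w(a)+(1-\gamma)w(a)\mathbf 1\{a=a^*\}\Big].$$
The last reward $r_H$ equals $\sigma_1\langle\phi(s,a),u_{a^*}\rangle$ with probability $\lambda^{H-1}$, and is zero otherwise.

**Transitions.** After action $a$ in state $(x,w)$, a fresh fair coin chooses between $(x,0)$ and $(x,w^+)$, where
$$w^+(b)=\beta f_x(b)+\frac{2w(a)}{\lambda(1-\gamma)}\Big(\min\{\langle v_a,v_b\rangle,\gamma\}+\gamma\Big).$$
The second term lies between $0$ and $\kappa w(a)\le2\kappa\beta F_x$, so $(x,w^+)$ is active. The initial state is $(x,0)$ or $(x,\beta f_x)$ with equal probability, where $x\sim\nu$.

Every reference law is therefore $\nu$. Under any policy, $s_h$ is idle with probability $1/2$, independently of $x$. Hence
$$\mathbb E^\pi\langle\phi(s_h,a_h),e\rangle^2\ge\tfrac12\quad\text{for every unit vector }e.\tag{4}$$

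**Lemma 2 (Linear realizability).** *In $\mathcal M_{a^*}$, Assumption 1 holds with $\theta_h^*=\sigma_hu_{a^*}$.*

*Proof.* The claim is that
$$Q_h^*((x,w),a)=\sigma_h\big[\langle x,u_{a^*}\rangle+w(a)(\langle v_a,v_{a^*}\rangle-\gamma)\big].\tag{5}$$
It holds at $h=H$ because $\sigma_1\lambda^{H-1}=\sigma_H$.

Suppose it holds at level $h+1$. The second term of (5) is nonpositive unless $a=a^*$, so
$$V^*_{h+1}(x,w)=\lambda\sigma_h\big[\langle x,u_{a^*}\rangle+(1-\gamma)w(a^*)\big].$$
Write $t=\min\{\langle v_a,v_{a^*}\rangle,\gamma\}$. Averaging over the coin gives
$$\begin{aligned}\mathbb E[V^*_{h+1}(s_{h+1})\mid(x,w),a]&=\sigma_h\big[\lambda\langle x,u_{a^*}\rangle+(1-\lambda)f_x(a^*)+w(a)(t+\gamma)\big]\\&=\sigma_h\big[\langle x,u_{a^*}\rangle+(1-\lambda)\rho(x)+w(a)(t+\gamma)\big].\end{aligned}$$
Adding $r_h$ gives (5), since $t+(1-\gamma)\mathbf 1\{a=a^*\}=\langle v_a,v_{a^*}\rangle$. ∎

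**Lemma 3 (Normalization).** *Each $\mathcal M_{a^*}$ satisfies (1).*

*Proof.* Abbreviate $f=f_x(a^*)$, $F=F_x$ and $\rho=\rho(x)$. By (3),
$$G:=2\gamma w(a)+(1-\gamma)w(a^*)\le\frac{1-\lambda}{\lambda}(2f+6\kappa F).$$
For $h<H$ we have $|r_h|\le\sigma_h((1-\lambda)\rho+G)$. We also have $|r_H|\le\sigma_1(f+\rho+G)$. Summing the geometric series,
$$\sum_h|r_h|\le\frac{2\rho+5f+12\kappa F}{100R}.$$
By (2), the right side has $L^2$ norm at most $0.76$. ∎

### 4.2 The information-theoretic argument

**Lemma 4.** *Suppose $\lambda^H\le1/2$. For any algorithm using at most $N$ samples, there is an $a^*$ such that its output is $\epsilon_0$-optimal in $\mathcal M_{a^*}$ with probability at most $(N+4)/m+N\lambda^{H-1}$.*

**Proof sketch.** The observations do not depend on $a^*$ until the learner tries $a^*$ or the last reward is paid. A near-optimal policy must play $a^*$ often, and a fixed policy can do so for only a few values of $a^*$. The full proof is in Appendix A.

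It remains to choose the ingredients and verify Assumption 2. Appendix A does this for Theorem 1, with an offset of order $\sqrt{\log m}$. Appendix B does it for Theorem 2. There $\langle x,u_b\rangle$ is a square plus a bounded term, so a constant offset suffices and $\lambda$ can be small.

## 5 Upper Bound

We first show that Assumption 2 removes the need to explore. Let $K=2\sqrt C$.

**Lemma 5.** *Under Assumption 2, for all $\pi$, $h$ and $\theta$,*
$$\mathbb E^\pi\max_a\langle\phi(s_h,a),\theta\rangle^2\le K^2\|\theta\|_{\nu_h}^2.$$

*Proof.* Modify $\pi$ at level $h$ so that it plays the maximizing action. Let $p_1$ be the left side and $p_0=\|\theta\|^2_{\nu_h}$. We may assume $p_1>p_0$.

Run $\pi$ with probability $q$ and $\pi_0$ otherwise. At each level, the resulting state-action law is that of a Markov policy, namely the one that draws $a_j$ from its conditional law given $s_j$. Jensen's inequality and Assumption 2 give
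$$qp_1^2\le C(qp_1+p_0)^2.$$
Letting $q\to0$ shows that $p_0>0$. Taking $q=p_0/p_1$ then gives $p_1\le4Cp_0$. ∎

### 5.1 The spread of a distribution

For $M\ge2$, define the *spread* of a law $\nu$ by
$$\operatorname{sp}_\nu(M)=\inf\Big\{\max_{i\in[M]}\mathbb E_\nu\langle x,\theta_i\rangle-\mathbb E_\nu\min_{i\in[M]}\langle x,\theta_i\rangle\ :\ \|\theta_i-\theta_j\|_\nu\ge1\text{ for }i\ne j\Big\}.$$
It measures how far the lower envelope of $M$ separated linear functions must fall below the largest of their means.

**Lemma 6.**

*(a) If $\nu$ is $C$-hypercontractive, then $\operatorname{sp}_\nu(2)\ge1/(2\sqrt C)$.*

*(b) If $\nu$ is Gaussian or uniform on a sphere, then $\operatorname{sp}_\nu(M)\ge c\sqrt{\log M}$.*

*(c) If $\nu$ is log-concave on $\mathbb R^d$ or uniform on $\{\pm1\}^d$, then $\operatorname{sp}_\nu(M)\ge c\sqrt{\log M}/\log(2d)$.*

The proof is in Appendix C.

### 5.2 The list-and-select algorithm

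**Overview.** Suppose $\operatorname{sp}_{\nu_h}(M)\ge\omega$ at every level. Suppose also that we have a policy that follows $\pi_0$ through level $h$ and loses at most $L$ afterwards. Its expected return lies below $Q_h^*$ everywhere, and within $L$ of it on average.

By the definition of the spread, the linear functions with these two properties can be covered by fewer than $M$ balls of radius $O(L/\omega)$. The algorithm lists their centers. It then searches the lists for a good policy, testing one pair of consecutive candidates at a time. This takes only $O(HM^2)$ tests, although the lists define up to $M^H$ policies.

The loss grows by a factor $1+O(K/\omega)$ per level. Longer lists bring this factor closer to one.

**The algorithm.** Given $C,M,\omega,\epsilon$ and a batch size $n$, set
$$\zeta=\epsilon\Big(1+\frac{16K}\omega\Big)^{-H},\quad L_h=\zeta\Big(1+\frac{16K}\omega\Big)^{H-h},\quad\delta_h=\frac{8L_h}\omega,\quad\tau=\frac\zeta{4HM}$$
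for $0\le h\le H$, and set $\delta_{H+1}=0$. Write $V_\theta(s)=\max_a\langle\phi(s,a),\theta\rangle$.

Let $\mathcal U$ consist of all intersections of $M$ sets of the form $\{x:\langle x,v\rangle\ge0\}$ or $\{x:\langle x,v\rangle>0\}$. Taking $v=0$ shows that $\mathbb R^d\in\mathcal U$.

**Algorithm 1 (ListAndSelect).** Set $\pi^{(H)}=\pi_0$ and $\mathcal L_{H+1}=\{0\}$. Perform steps 1–7 for $h=H,\dots,1$, and return $\pi^{(0)}$.

1. Run $\pi^{(h)}$ for $n$ episodes, recording $x=\phi(s_h,a_h)$ and $y=\sum_{j\ge h}r_j$. Let $\hat{\mathbb E}$ be the empirical mean, and let $\|\theta\|_{\rm emp}^2=\hat{\mathbb E}\langle x,\theta\rangle^2$.
2. Let $\Theta_h$ be the set of all $\theta$ with $\|\theta\|_{\rm emp}\le2$ such that
$$\hat{\mathbb E}[\langle x,\theta\rangle-y]\le L_h+\tau,\qquad\hat{\mathbb E}\big[\mathbf 1_U(x)(\langle x,\theta\rangle-y)\big]\ge-\tau\quad\text{for all }U\in\mathcal U.$$
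3. Let $\mathcal L_h$ be a maximal subset of $\Theta_h$ whose pairwise distances in $\|\cdot\|_{\rm emp}$ exceed $\delta_h/2$.
4. Form the layered graph with all edges from $\mathcal L_j$ to $\mathcal L_{j+1}$, for $h\le j\le H$. From $n$ new episodes, estimate $\mathbb E^{\pi_0}V_\theta(s_h)$ for every $\theta\in\mathcal L_h$.
5. Among the paths $(\theta_h,\dots,\theta_{H+1})$ in the graph, choose one whose first vertex has the largest estimate. Let $\pi$ follow $\pi_0$ before level $h$ and be greedy for $\theta_j$ at each level $j\ge h$.
6. From $n$ new episodes of $\pi$, estimate, for each $h\le j\le H$,
$$\mathcal E_j=\mathbb E^\pi\big[\langle\phi(s_j,a_j),\theta_j\rangle-r_j-V_{\theta_{j+1}}(s_{j+1})\big].$$
7. If the estimate of some $\mathcal E_j$ exceeds $K(\delta_j+\delta_{j+1})+\tau$, delete the edge $(\theta_j,\theta_{j+1})$ and return to step 5. Otherwise set $\pi^{(h-1)}=\pi$.

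The algorithm aborts if a list is empty, if a list reaches $M$ elements, or if no path remains.

### 5.3 Analysis

**Theorem 3.** *Suppose (1) and Assumptions 1 and 2 hold, and $\operatorname{sp}_{\nu_h}(M)\ge\omega>0$ for all $h$. For $\epsilon\in(0,1)$ and a suitable $n$, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $0.9$, using*
$$\tilde O\bigg(\frac{Cd^3H^7M^6}{\epsilon^2}\Big(1+\frac{32\sqrt C}{\omega}\Big)^{2H}\bigg)$$
*episodes.*

Here $\tilde O$ hides a logarithm of its argument. The proof is in Appendix D.

**Corollary 1.** *Under (1) and Assumptions 1 and 2, $\tilde O(d^3/\epsilon^2)\cdot\Gamma$ episodes suffice, where:*

*(a) $\Gamma=(2C)^{O(H)}$ in general, with any policy as $\pi_0$;*

*(b) $\Gamma=\exp(O(C^{1/3}H^{2/3}))$ if the reference laws are Gaussian or uniform on spheres;*

*(c) $\Gamma=\exp(O(C^{1/3}H^{2/3}\log^{2/3}(2d)))$ if they are log-concave or uniform on $\{\pm1\}^d$.*

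*Proof.* For (a), take $M=2$ and apply Lemma 6(a).

For (b) and (c), let $\ell=1$ and $\ell=\log(2d)$ respectively. Take $M=\lceil e^{t^2}\rceil$ and $\omega=ct/\ell$. Then
$$\log\big[M^6(1+32\sqrt C/\omega)^{2H}\big]=O\big(1+t^2+\sqrt CH\ell/t\big).$$
Choose $t=(\sqrt CH\ell)^{1/3}$. In all three cases the factor $CH^7$ is absorbed into $\Gamma$. ∎

## 6 Discussion

**The generative model and the online setting.** With a gap and arbitrary features, WWK found an exponential separation between these two forms of access. With hypercontractivity and no gap, our lower bounds allow a generative model and our upper bounds do not use one. A generative model therefore improves the exponents in Table 1 by at most a constant factor.

**Connecting Theorem 1 and Theorem 3.** For Gaussian features, both proofs balance $k$ against $H\sqrt{C/k}$. In the lower bound, $e^{\Theta(k)}$ is the number of possible secrets. In the upper bound, it is the length of a list. In both, $\sqrt k$ is the size of the maximum of that many Gaussians.

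Since Theorem 1(a) applies to every hypercontractive law, Gaussians attain the best possible power of $H$. Theorem 2 shows that their advantage is not explained by fourth moments.

**The role of the gap.** In Theorem 1(a), take $\eta=1$, $d=\lfloor(H/288)^{2/3}\rfloor$, and $\nu$ uniform on $\{\pm1\}^d$. The bounds of Lemma 3 and Appendix A then hold pointwise, so $\sum_h|r_h|\le1$ and $|\phi|\,|\theta_h^*|\le1$. The hardness thus does not come from unbounded rewards or features.

In this family, every nonzero action gap is at least
$$\Delta=\lambda^{H-1}(1-\lambda)/50=2^{-\Theta(d)}.$$
The family requires $\Delta^{-\Omega(1)}$ samples, while $d$ and $H$ are polylogarithmic in $1/\Delta$. So a polynomial dependence on the inverse gap in WWK's upper bound is necessary, even at constant accuracy.

**Open problems.** Algorithm 1 is statistical, and we do not know how to compute its lists in time polynomial in $d$. Our hard instances use about as many actions as the sample bounds they prove, so the exponent for few actions may differ. We also do not know whether Theorem 2 holds with $d=O(H)$, or whether the spread determines the sample complexity for every reference law.

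## Appendix A. Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** By (3) and (5), at an active state every action $a\ne a^*$ satisfies
$$V_h^*(s)-Q_h^*(s,a)\ge\sigma_h(1-\gamma)\beta R=\frac{\lambda^{h-1}(1-\lambda)}{50}=:g_h.$$
These numbers sum to $(1-\lambda^H)/50\ge1/100$.

Fix a policy $\pi$. The law of its states and actions does not depend on $a^*$. Put
$$p(a)=\frac{\sum_hg_h\Pr^\pi[a_h=a]}{\sum_hg_h}.$$
Telescoping the Bellman equation shows that the loss of $\pi$ in $\mathcal M_{a^*}$ is
$$\sum_h\mathbb E^\pi[V_h^*(s_h)-Q_h^*(s_h,a_h)]\ge\Big(\frac12-p(a^*)\Big)\sum_hg_h.$$
If $p(a^*)\le1/4$, this is at least $1/400>\epsilon_0$. Since $\sum_ap(a)=1$, the policy is $\epsilon_0$-optimal for at most four values of $a^*$.

Let $\mathcal M_0$ be the MDP obtained by dropping the indicator term from the rewards and setting $r_H=0$. It does not depend on $a^*$. Draw $a^*$ uniformly from $[m]$, and run the algorithm on $\mathcal M_0$ and $\mathcal M_{a^*}$ with shared randomness.

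The two runs agree unless the run on $\mathcal M_0$ tries $a^*$ or some last reward is paid. These events have probability at most $N/m$ and $N\lambda^{H-1}$ respectively. The output on $\mathcal M_0$ is independent of $a^*$, so it is $\epsilon_0$-optimal for $\mathcal M_{a^*}$ with probability at most $4/m$. Adding the three terms proves the bound on average over $a^*$, and hence for some $a^*$. ∎

**Proof of Theorem 1.** Let $k$ be an integer with $2\le k\le\min\{d,H\}$, to be chosen below. Set
$$\lambda=1-\frac k{2H},\qquad\gamma=\frac1{18},\qquad m=\big\lfloor e^{\gamma^2(k-1)/4}\big\rfloor.$$
Take $y_b\in\{\pm1\}^{k-1}$ from Lemma 1 with $t=\gamma$. Let $v_b$ be $y_b/\sqrt{k-1}$ padded with zeros. Let $x'$ denote the first $k$ coordinates of $x$, and put
$$R=\sqrt k,\qquad\rho(x)=\sqrt2\,|x'|+\sqrt k,\qquad Z=\frac{3|x'|+\sqrt k}{4\sqrt k}.$$

Since $|\langle x,u_b\rangle|\le\sqrt2|x'|$, we have $R\le f_x(b)\le F_x\le4RZ$ and $\rho(x)\le4RZ$. Isotropy gives $\|Z\|_2\le1$, so (2) holds. Hypercontractivity gives $\|\sum_{i\le k}x_i^2\|_2\le k\sqrt{C_0}$, and hence $\|Z\|_4\le C_0^{1/4}$.

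We have $\lambda^H\le e^{-k/2}\le1/2$ and $\lambda^{H-1}\le e^{-k/4}$. By Lemma 4, the family requires $2^{\Omega(k)}$ samples.

Finally, $\beta\le36k/(17H)$. At every state and action, therefore,
$$|\phi(s,a)-x|\le2\beta F_x\sqrt{1+\gamma^2}\le BZ,\qquad B:=\frac{18k^{3/2}}H.\tag{6}$$
Fix a policy, a level $h$ and a unit vector $e$, and let $Y=\langle\phi(s_h,a_h),e\rangle$.

*Part (a).* Take $k=\lfloor\min\{d,(\eta H/288)^{2/3}\}\rfloor$, so that $B\le\eta/16$. By (6),
$$1-B\le\|Y\|_2\le1+B,\qquad\|Y\|_4\le(1+B)C_0^{1/4}.$$
The first bound gives the claim about second moments. Assumption 2 follows because $\big(\frac{1+\eta/16}{1-\eta/16}\big)^4\le1+\eta$ for $\eta\in[0,1]$.

*Part (b).* Let $T=Y-\langle x,e\rangle$ and $p=\mathbb EY^2$. By (4), $p\ge1/2$, so $\mathbb ET^2\le2p+2\le12p^2$. By (6),
$$\mathbb ET^4\le4B^2\,\mathbb ET^2+B^4\,\mathbb E[Z^4\mathbf 1\{Z>2\}].$$
Gaussian concentration gives $\mathbb EZ^8=O(1)$ and
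$$\Pr[Z>2]=\Pr\big[|x'|>\tfrac73\sqrt k\big]\le e^{-8k/9}.$$
Since $B\le18\sqrt k$, Cauchy–Schwarz bounds the last term in the estimate of $\mathbb ET^4$ by $O(k^2e^{-4k/9})=O(1)$. Hence
$$\mathbb EY^4\le8(3+\mathbb ET^4)\le c_2(1+B^2)p^2.$$

If $C\ge2c_2$, take $k=\lfloor\min\{d,c_3(CH^2)^{1/3}\}\rfloor$, with $c_3\le1$ small enough that $B^2\le C/(2c_2)$. Then $k\le H$ because $C\le H$, and Assumption 2 holds with constant $C$. If $4\le C<2c_2$, apply part (a) with $C_0=3$ and $\eta=1/3$. ∎

## Appendix B. Proof of Theorem 2

**Ingredients.** For a sufficiently large constant $c_4$, set
$$\lambda=C^{-1/5},\quad m=\lceil\lambda^{-H}\rceil,\quad\ell=c_4\log m\ge3,\quad\gamma=\lambda/\ell^2,\quad n=\lceil4\gamma^{-1}\log m\rceil,$$
and let $D=\binom n2$. Then
$$1+D=O(C^{2/5}H^6\log^6C)=O(CH^6),$$
so $1+D\le d$ when $c_1$ is large.

Let $\xi_0$ and $\xi=(\xi_1,\dots,\xi_n)$ be independent uniform signs. Let $\nu$ be the law of
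$$x=\big(\xi_0,(\xi_i\xi_j)_{1\le i<j\le n}\big),$$
padded to dimension $d$ with further independent signs. This law is isotropic. Bonami's lemma states that $\|P\|_4\le3\|P\|_2$ for every polynomial $P$ of degree at most two in independent signs (O'Donnell, 2014, Chapter 9). It applies to every linear function of $x$.

Take $y_b\in\{\pm1\}^n$ from Lemma 1 with $t=\sqrt\gamma$. Let $v_b=(y_{b,i}y_{b,j})_{i<j}/\sqrt D$, padded with zeros. For $a\ne b$,
$$\langle v_a,v_b\rangle=\frac{\langle y_a,y_b\rangle^2-n}{n(n-1)}\in\Big[-\frac1{n-1},\gamma\Big]\subseteq[-\gamma,\gamma].$$

Set $\rho=3$ and $R=1$. Since $2\sqrt D\ge n$,
$$f_x(b)=3+\xi_0+\frac{\langle\xi,y_b\rangle^2-n}{2\sqrt D}\in\Big[1,\ 4+\frac{\langle\xi,y_b\rangle^2}n\Big].$$
We have $\|f_x(b)\|_2=\sqrt{11}$ and $\|f_x(b)\|_4\le3+3\sqrt2\le8$.

Hoeffding's inequality gives $\Pr[F_x>4+t]\le2me^{-t/2}$ for all $t>0$, whatever the value of $n$. We fix $c_4$ so that this implies $\|F_x\|_4\le\ell$. Since $\kappa\le4.5/\ell^2$, it follows that
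$$\|\sqrt\gamma F_x\|_4\le1,\qquad\|\kappa F_x\|_4\le1.5.\tag{7}$$
In particular, (2) holds.

**Hypercontractivity.** Fix a unit vector $e=(e_0,e')$, and let $J=\{a\in[m]:\langle v_a,e'\rangle^2>2\gamma\}$. The Gram matrix of $(v_a)_{a\in J}$ has operator norm at most $1+\gamma|J|$. Thus
$$2\gamma|J|\le\sum_{a\in J}\langle v_a,e'\rangle^2\le1+\gamma|J|.$$
It follows that $\gamma|J|\le1$ and $\sum_{a\in J}\langle v_a,e'\rangle^4\le2$.

Action $0$ has $\phi=x$. For every state and every $a\in[m]$, (3) gives
$$\begin{aligned}|\langle\phi(s,a)-x,e\rangle|&\le\beta\big(f_x(a)+2\kappa F_x\big)\big(\gamma+|\langle v_a,e'\rangle|\big)\\&\le\beta\bigg[\Big(\sum_{b\in J}f_x(b)^4\langle v_b,e'\rangle^4\Big)^{1/4}+3\sqrt\gamma F_x+4\kappa F_x\bigg].\end{aligned}$$
The last expression depends on the trajectory only through $x$. By (7) and $\beta\le2.25/\lambda$, its $L^4$ norm is at most $\beta(10+3+6)\le43/\lambda$.

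Hence $\|\langle\phi(s_h,a_h),e\rangle\|_4\le46/\lambda$ under every policy. Together with (4), this gives Assumption 2 with constant $4\cdot46^4C^{4/5}$, which is at most $C$ when $c_1$ is large.

**Conclusion.** For large $c_1$ we have $\lambda\le1/2$, so Lemma 4 applies. Success with probability $0.1$ on every member requires $N+4\ge0.05\,C^{(H-1)/5}$. Since $H\ge2$, this gives $N=C^{\Omega(H)}$. ∎

## Appendix C. Proof of Lemma 6

Fix $\theta_1,\dots,\theta_M$ with pairwise distances at least $1$ in $\|\cdot\|_\nu$, and let
$$S=\max_i\mathbb E\langle x,\theta_i\rangle-\mathbb E\min_i\langle x,\theta_i\rangle.$$

*Part (a).* Let $Y=\langle x,\theta_1-\theta_2\rangle$. The larger of two means is at least their average, so $S\ge\frac12\mathbb E|Y|$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac1{\sqrt C}.$$

*Parts (b) and (c).* Let $g$ be a standard Gaussian vector. We use two known results.

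- *Sudakov minoration* (Ledoux and Talagrand, 1991, Theorem 3.18). If $t_1,\dots,t_N$ have pairwise Euclidean distances at least $\delta$, then $\mathbb E\max_i\langle g,t_i\rangle\ge c\delta\sqrt{\log N}$.
- *Gaussian comparison* (Bizeul and Klartag, 2025, Corollary 1.6). Let $z$ be centered, isotropic and log-concave in $\mathbb R^r$, with $r\ge2$. Then $\mathbb E\Phi(z)\ge(c/\log r)\,\mathbb E\Phi(g)$ for every nonnegative, convex, positively homogeneous function $\Phi$.

In each case we can write $x=\bar x+Tz$, where $T$ is linear, $z$ is centered and isotropic, and
$$\mathbb E\max_i\langle z,t_i\rangle\ge\alpha\,\mathbb E\max_i\langle g,t_i\rangle\quad\text{for every finite set }\{t_i\}.\tag{8}$$
The values of $\alpha\le1$ are as follows.

- For a Gaussian, $\alpha=1$.
- For a sphere, $\alpha=1$. Indeed, $g$ is $z$ times an independent nonnegative scalar of mean at most one.
- For the cube, write $g_j=|g_j|z_j$. The contraction principle gives $\alpha\ge c/\sqrt{\log(2d)}$, since $\mathbb E\max_j|g_j|\le\sqrt{2\log(2d)}$.
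- For a log-concave law, whiten $x$ on its affine hull and append independent Gaussian coordinates to reach dimension $2d$. The comparison theorem with $\Phi=\max_i\langle\cdot,t_i-t_1\rangle$ gives $\alpha=c/\log(2d)$.

All the means $\langle\bar x,\theta_i\rangle$ lie in an interval of length $S$. So there is a set $I$ of at least $M/(2S+1)$ indices whose means differ by at most $1/2$. For $i\in I$, the vectors $t_i=-T^\top\theta_i$ have pairwise squared distances at least $3/4$. By (8) and Sudakov minoration,
$$S\ge\mathbb E\max_{i\in I}\langle\bar x-x,\theta_i\rangle=\mathbb E\max_{i\in I}\langle z,t_i\rangle\ge c\alpha\sqrt{\log|I|}.$$
If $2S+1\le\sqrt M$, then $\log|I|\ge\frac12\log M$. Otherwise $S\ge(\sqrt M-1)/2$. In both cases $S=\Omega(\alpha\sqrt{\log M})$. ∎

## Appendix D. Proof of Theorem 3

Call the batch of episodes in step 1 *accurate* if
$$\tfrac12\|\theta\|_{\nu_h}\le\|\theta\|_{\rm emp}\le2\|\theta\|_{\nu_h}\quad\text{for all }\theta,\tag{9}$$
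and
$$\Big|(\hat{\mathbb E}-\mathbb E)\big[\mathbf 1_U(x)(\langle x,\theta\rangle-y)\big]\Big|\le\tau\quad\text{for all }U\in\mathcal U\text{ and }\|\theta\|_{\nu_h}\le4.\tag{10}$$
Call a batch in step 4 or 6 accurate if each of its estimates has error at most $\tau$.

We show by downward induction that, as long as all batches are accurate, $\pi^{(h)}$ follows $\pi_0$ through level $h$ and
$$\mathbb E^{\pi_0}\big[V^*_{h+1}(s_{h+1})-V^{\pi^{(h)}}_{h+1}(s_{h+1})\big]\le L_h.\tag{11}$$
This is trivial for $h=H$. For $h=0$ it says that the output is $\epsilon$-optimal. The next two lemmas give the induction step.

**Lemma 7 (Short lists).** *Suppose (11) holds at level $h$ and the batch in step 1 is accurate. Then $|\mathcal L_h|<M$, every $\theta\in\mathcal L_h$ has $\|\theta\|_{\nu_h}\le4$, and some $\theta_h^\circ\in\mathcal L_h$ satisfies $\|\theta_h^\circ-\theta_h^*\|_{\nu_h}\le\delta_h$.*

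*Proof.* We have $x\sim\nu_h$ and
$$\mathbb E[y\mid s_h,a_h]=Q_h^{\pi^{(h)}}(s_h,a_h)\le\langle x,\theta_h^*\rangle,\qquad\mathbb E[\langle x,\theta^*_h\rangle-y]\le L_h.$$
Also, $\langle x,\theta_h^*\rangle$ is a conditional expected return of the policy that switches from $\pi_0$ to an optimal policy after level $h$. So (1) gives $\|\theta_h^*\|_{\nu_h}\le1$. By (9) and (10), $\theta_h^*\in\Theta_h$. By (9), every member of $\Theta_h$ has $\|\theta\|_{\nu_h}\le4$.

Take any $\theta_1,\dots,\theta_M\in\Theta_h$. Let $U_i$ be the set of $x$ for which $i$ is the least index minimizing $\langle x,\theta_i\rangle$. These sets belong to $\mathcal U$ and partition $\mathbb R^d$. By step 2 and (10),
$$\mathbb E\min_i\langle x,\theta_i\rangle-\mathbb Ey=\sum_i\mathbb E\big[\mathbf 1_{U_i}(x)(\langle x,\theta_i\rangle-y)\big]\ge-2M\tau,$$
while
$$\max_i\mathbb E\langle x,\theta_i\rangle-\mathbb Ey\le L_h+2\tau.$$
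Subtracting the first inequality from the second gives
$$\max_i\mathbb E\langle x,\theta_i\rangle-\mathbb E\min_i\langle x,\theta_i\rangle\le L_h+2(M+1)\tau\le2L_h.$$

By the definition of the spread and rescaling, two of the $\theta_i$ are within $2L_h/\omega$ in $\|\cdot\|_{\nu_h}$. By (9), they are within $\delta_h/2$ in $\|\cdot\|_{\rm emp}$. Hence $|\mathcal L_h|<M$.

By maximality, some member of $\mathcal L_h$ is within $\delta_h/2$ of $\theta^*_h$ in $\|\cdot\|_{\rm emp}$. By (9), it is within $\delta_h$ in $\|\cdot\|_{\nu_h}$. ∎

**Lemma 8 (Selection).** *Suppose the conclusions of Lemma 7 hold at levels $h,\dots,H$, and the batches in steps 4 and 6 are accurate. Then step 6 runs at most $HM^2+1$ times, and (11) holds at level $h-1$.*

*Proof.* Put $\theta^\circ_{H+1}=\theta^*_{H+1}=0$. Suppose the tested path uses the edge $(\theta_j^\circ,\theta_{j+1}^\circ)$. The Bellman equation and Lemma 5 give
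$$\mathcal E_j=\mathbb E^\pi\langle\phi(s_j,a_j),\theta_j^\circ-\theta_j^*\rangle+\mathbb E^\pi\big[V_{\theta^*_{j+1}}(s_{j+1})-V_{\theta^\circ_{j+1}}(s_{j+1})\big]\le K(\delta_j+\delta_{j+1}).$$
So no edge of the path $(\theta_j^\circ)_j$ is ever deleted. The graph has at most $HM^2$ edges, which bounds the number of iterations.

Let $(\theta_j)_j$ be the accepted path and $\pi$ its policy. Since the path $(\theta_j^\circ)_j$ was available in step 5,
$$\mathbb E^{\pi_0}V_{\theta_h}(s_h)\ge\mathbb E^{\pi_0}V_{\theta_h^\circ}(s_h)-2\tau\ge\mathbb E^{\pi_0}V_h^*(s_h)-K\delta_h-2\tau.$$
The policy is greedy from level $h$ onward, so the errors telescope:
$$\mathbb E^{\pi_0}\big[V_{\theta_h}(s_h)-V_h^\pi(s_h)\big]=\sum_{j=h}^H\mathcal E_j\le\sum_{j=h}^H\big(K(\delta_j+\delta_{j+1})+2\tau\big).$$
Combining the last two displays,
$$\mathbb E^{\pi_0}\big[V_h^*(s_h)-V_h^\pi(s_h)\big]\le4H\tau+2K\sum_{j=h}^H\delta_j\le\zeta+\frac{16K}\omega\sum_{j=h}^HL_j=L_{h-1}.\qquad∎$$

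**Failure probability.** Every batch uses fresh episodes. We bound the probability that a batch is inaccurate, given that all earlier batches were accurate.

*Step 1.* Write $x$ in whitened coordinates $z$ on the range of $\mathbb Exx^\top$. Hypercontractivity gives
$$\mathbb E\|\hat{\mathbb E}zz^\top-I\|_F^2\le\frac{\mathbb E|z|^4}n\le\frac{Cd^2}n.$$
So (9) fails with probability at most $4Cd^2/n$.

By Sauer's lemma, $\mathcal U$ induces at most $\Lambda=(2(n+1)^d)^M$ subsets of any $n$ points. For any scalar $Y$ with $\mathbb EY^2\le1$, symmetrization and Massart's finite-class lemma give
$$\mathbb E\sup_{U\in\mathcal U}\big|(\hat{\mathbb E}-\mathbb E)[\mathbf 1_U(x)Y]\big|\le2\sqrt{\frac{2\log(2\Lambda)}n}.$$
Apply this to $y$ and to each coordinate of $z$. The expected supremum in (10) is then at most $4d+1$ times this bound. By Markov's inequality, (10) fails with probability $O\big(\sqrt{d^3M\log n/n}\,/\tau\big)$. Step 1 runs $H$ times.

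*Steps 4 and 6.* By (1) and Lemmas 5 and 7, every averaged variable has $L^2$ norm at most $8K+1\le9K$. By Chebyshev's inequality, each estimate fails with probability at most $324C/(n\tau^2)$. There are $O(H^3M^2)$ estimates in total.

A union bound shows that all batches are accurate with probability at least $0.9$, for some
$$n=\tilde O\Big(\frac{Cd^3H^3M^2}{\tau^2}\Big)=\tilde O\Big(\frac{Cd^3H^5M^4}{\zeta^2}\Big).$$
The algorithm uses $O(H^2M^2)$ batches. Substituting the value of $\zeta$ gives the stated number of episodes. ∎
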